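# On Recovering the Selection Function from the Selected Sample Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $Y=f(X)+E$ and that a unit is recorded with probability proportional to an unknown function $\beta(Y)$. We ask how well $\beta$ can be learned from the recorded units alone, and we answer for every compactly supported distribution of $f(X)$. If only the outcomes in a window are recorded, $\beta$ is identifiable up to an exponential factor when the window exceeds an explicit critical length, and not when it is shorter. Above that length we determine the minimax risk up to constants, in terms of the characteristic function of $f(X)$. When the noise density is no smoother than $\beta$, a cause with three values makes the problem at least as hard as two-dimensional density estimation. Four values cost at least a logarithmic factor, and five values with typical effects give the same rate as knowing the unselected population. These results take $f$ as given. For finitely many values, a wide window and nondegenerate noise, we attain the same rates with $f$ unknown.

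## 1 Introduction

A biased sample can be reweighted if the selection probabilities are known (Vardi, 1985). Often they are unknown, and the discarded units have left no trace. Zhang et al. (2016) showed that an additive noise model helps in this situation, provided that selection depends only on the outcome. For a cause with a positive density on the line, and apart from special noise distributions, they found that the selected data determine the selection function $\beta(y)$ up to a factor $e^{cy}$. They also fitted $\beta$ to data on concrete, and the fit suggested that the strongest specimens were missing.

The cause in that data set, the age of a specimen, takes only a few values. So does the dose in most experiments. This leads us to two questions:

- For which distributions of the cause, and how severe a truncation of the outcome, is $\beta$ identifiable?
- When it is identifiable, how accurately can it be estimated?

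On the first question, instrumental-variable arguments rely on completeness (D'Haultfœuille, 2010), which fails for a finite-valued cause and a continuous outcome. D'Haultfœuille & Février (2015) handle discrete instruments in a different model by means of dense orbits. Our answer uses the combinatorics of functions with several periods. The threshold for two periods is due to Fine & Wilf (1965). We borrow the subtractive algorithm for more periods from work on words and on percolation (Castelli et al., 1999; Tijdeman & Zamboni, 2003; Meester & Nowicki, 1989).

On the second question, we know of no earlier upper or lower bound in this model. Related work concerns regression coefficients (Chen et al., 2017), average effects within restricted outcome families (Qiu et al., 2026a), and graphs under truncation (Qiu et al., 2026b). The closest rates are those for periodic boxcar deconvolution. There Johnstone & Raimondo (2004) showed how Diophantine approximation controls the risk, and De Canditiis & Pensky (2006) and Pensky & Sapatinas (2011) gave upper bounds for several channels with badly approximable widths. Our problem is nonlinear and nonperiodic, and we obtain matching bounds for arbitrary distributions of shifts, whether discrete, continuous or singular.

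Section 2 sets up the problem. Sections 3 and 4 answer the two questions, and Section 5 describes the estimators. The proofs are in the Supplementary Material.

## 2 Additive Noise Models with Outcome-Dependent Selection

**The Model** Let $Y=T+E$, where $T=f(X)$ and $E$ is independent of $X$. Until Section 5.2 we take $f$ as given, so the data are $n$ independent selected pairs $(T_i,Y_i)$.

Fix a probability measure $\mu$ whose support $\mathcal T$ is compact and has at least two points. Before selection, $T$ has distribution $e^{\alpha(t)}\mu(dt)$, with $\alpha$ unknown. For example, $\mu$ may be uniform on a finite set or on an interval. Selection multiplies the joint density by a bounded density ratio $\beta(y)$.

We want to recover $\beta$ on a *window* $W=(0,L)$ where it is positive. The model is *truncated* if $\beta=0$ outside $W$. With $b=\log\beta$ and $\eta=\log p_E$, the observed log-density on $\mathcal T\times W$, relative to $\mu\otimes dy$, is

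$$\ell(t,y)=\alpha(t)+b(y)+\eta(y-t). \tag{1}$$

**Gaps and Clusters** A *gap* is the length of a bounded component of $\mathbb R\setminus\mathcal T$. It is *short* if it is less than $L$. Cutting $\mathcal T$ at the other gaps leaves finitely many *clusters* $C$. Recorded units from $C$ with $Y\in W$ have noise in the interval $W-C$. These intervals are disjoint for different clusters.

**Smoothness and Loss** Fix integers $s,r\ge2$, and write $H^s$ for the $L^2$-Sobolev space. The class $\mathcal M$ consists of the models in which $\sup|\alpha|$, the Lipschitz constant of $\alpha$, $\|b\|_{H^s(W)}$ and every $\|\eta\|_{H^r(W-C)}$ are at most $M$. A model is *interior* if these inequalities are strict. We take $M$ large enough for a truncated interior model to exist.

Adding $cy$ to $b$ can be offset by subtracting $ct$ from $\alpha$ and $ce$ from $\eta$. We therefore use the loss and minimax risk

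$$\operatorname{dist}(\hat b,b)=\min_{c_0,c_1}\|\hat b-b-c_0-c_1y\|_{L^2(W)},\qquad R_n=\inf_{\hat b}\sup_{\mathcal M}\mathbb E\operatorname{dist}(\hat b,b)^2 .$$

Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ may depend on $\mu,L,s,r,M$.

## 3 Identifiability of the Selection Function

Write $\Delta_hb(y)=b(y+h)-b(y)$. If $t,t'\in\mathcal T$ and $h=t'-t\in(0,L)$, the noise cancels in

$$\ell(t',y+h)-\ell(t,y)=\Delta_hb(y)+\alpha(t')-\alpha(t),\qquad 0<y<L-h. \tag{2}$$

Kuhn et al. (1991) use the same cancellation to calibrate a detector from shifted images. The issue is whether these differences determine $b$.

For finite $\mathcal T$, let $A_0$ be the set of gaps, and define

$$m_k=\min A_k,\qquad A_{k+1}=\{m_k\}\cup\{h-m_k:\ h\in A_k,\ h>m_k\},$$

$$L^*=\sup_{k\ge0}\,(m_0+\dots+m_{k-1}+2m_k).$$

For infinite $\mathcal T$, put $L^*=0$.

**Theorem 1**

*a) If $L>L^*$, any two models in $\mathcal M$ with the same observed distribution satisfy $\operatorname{dist}(b_1,b_2)=0$.*

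*b) If $L<L^*$, every truncated interior model has the same observed distribution as another model in $\mathcal M$ with $\operatorname{dist}(b_1,b_2)>0$.*

If $\mathcal T$ lies in an arithmetic progression, as it does for a binary cause, then $L^*=\infty$. Otherwise $L^*$ is at most the diameter of $\mathcal T$: the sum of $A_k$ is at least $2m_k$, and it falls by at least $m_k$ at step $k$. For three points, $L^*$ then equals the diameter. With more points it can be much smaller. The gaps $1,\sqrt2,\sqrt3$ give $L^*=6+\sqrt3-4\sqrt2\approx2.08$, about half the diameter.

## 4 Minimax Rate for the Selection Function

From now on we choose the unit of $Y$ so that $L=1$, and we assume $L^*<1$.

### 4.1 General Results

A wave of frequency $\omega$ in $b$ can be hidden by an opposite wave in $\eta$ if its phase is nearly constant on each cluster. The visible part is measured by

$$\lambda(\omega)=1-\sum_C\mu(C)\,|\varphi_C(\omega)|^2,$$

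where $\varphi_C$ is the characteristic function of $\mu$ conditioned on $C$. When all gaps are short, $\lambda=1-|\varphi|^2$, with $\varphi$ the characteristic function of $\mu$. Let

$$G(Q)=\int_1^Q\lambda(\omega)^{-3/2}\,d\omega .$$

**Theorem 2** *For every $\mu$ with $L^*<1$, as $n\to\infty$,*

$$R_n\asymp n^{-2s/(2s+1)}+\inf_{Q\ge1}\Big\{Q^{-2\max(s,r)}+\frac{G(Q)}n\Big\}. \tag{3}$$

The first term is unavoidable even if the unselected population is known. The second is the cost of separating selection from noise. The exponent $3/2$ arises because each dip of $\lambda$ to a level $\lambda_0$ creates one coefficient with variance of order $1/(n\lambda_0)$, and the dip has width of order $\sqrt{\lambda_0}$.

The lower bound is local. It holds near every truncated interior model, with $f$ and the distribution of $X$ known. When there is a single cluster, it holds near every interior model. Non-Gaussian noise therefore does not remove the second term.

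### 4.2 When the Cause Takes Finitely Many Values

Let $\Gamma$ be the additive group generated by the short gaps. Let $d$ be its rank and $\gamma_0,\dots,\gamma_{d-1}$ a basis with $\gamma_0>0$. The condition $L^*<1$ forces $d\ge2$. Put $\xi=(\gamma_1,\dots,\gamma_{d-1})/\gamma_0$, and write $\|\cdot\|_{\mathbb Z}$ for the sup-norm distance to the integer lattice. The vector $\xi$ is *badly approximable* if $\inf_{q\ge1}q^{1/(d-1)}\|q\xi\|_{\mathbb Z}>0$. An example is $\gamma_j\propto2^{j/d}$ (Schmidt, 1980).

**Corollary 3** *Let $\mathcal T$ be finite and $r\le s$. For every $\xi$, the risk $R_n$ is at least of the order in Table 1. This order is attained when $\xi$ is badly approximable. For Lebesgue-almost every $\xi$, it is attained if $d\ge4$, and attained up to a power of $\log n$ if $d=2$ or $3$.*

Table 1: The best possible rates for a finite-valued cause.

| Rank $d$ | Fewest values of $X$ with this rank | Order of $R_n$ |
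|---|---|---|
| 2 | 3 | $n^{-2s/(2s+2)}$ |
| 3 | 4 | $(\log n/n)^{2s/(2s+1)}$ |
| 4 or more | 5 | $n^{-2s/(2s+1)}$ |

Thus five values are necessary for the one-dimensional rate, and in a wide window they are almost always sufficient. Extra values help only if they raise the rank. Equally spaced doses with a quadratic $f$ have rank at most two, however many doses are used.

Smoother noise also helps. By (3), a badly approximable design of rank two reaches the one-dimensional rate exactly when $r\ge2s$.

### 4.3 When the Cause Takes Infinitely Many Values

Now every window gives identifiability, but the rate can still be slow.

**Corollary 4**

*a) If $\mu$ has a nonzero absolutely continuous component, then $R_n\asymp n^{-2s/(2s+1)}$.*

*b) Let $r\le s$, and let $\mu$ be the distribution of $2^{-X}$, where $P(X=x)\propto2^{-\gamma x}$ for $x=0,1,\dots$. Then $R_n$ has order $n^{-2s/(2s+1)}$ if $0<\gamma<1$, order $(\log n/n)^{2s/(2s+1)}$ if $\gamma=1$, and order $n^{-2s/(2s+\gamma)}$ if $\gamma>1$.*

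In (b), a function of one variable is as hard to estimate as a density in $\gamma$ dimensions, for any real $\gamma>1$.

## 5 Estimation

### 5.1 With a Known Causal Function

The estimator has two ingredients. The first gives us linear functions of $\ell$ as accurately as if $\ell$ were observed in white noise. It requires no regularity of $\mu$. We write $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm.

**Lemma 5** *Suppose that $|\ell|$ and the Lipschitz constant of $\ell$ on $\mathcal T\times W$ are at most $C_0$. For every Hilbert–Schmidt operator $\mathcal Q$ on $L^2(\mu\otimes dy)$, there is an estimator of $\mathcal Q\ell$ with mean squared error at most $C\|\mathcal Q\|_{HS}^2/n$. Here $C$ depends only on $C_0$ and the diameter of $\mathcal T$.*

The second inverts the differences in (2). Let $(\Omega,\nu)$ be a finite measure space and $h:\Omega\to(0,1)$ a measurable map. Suppose that there are $\varepsilon>0$ and a set $\Omega_0\subseteq\Omega$ of positive measure such that

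$$h(p_0)\ge\varepsilon,\qquad h(p_0)+h(p)+\varepsilon\le1\qquad(p_0\in\Omega_0,\ p\in\Omega). \tag{4}$$

Put $\tilde\lambda(\omega)=\int|e^{i\omega h}-1|^2d\nu$ and $\tilde S(N)=\sum_{1\le k<N}1/\min_{[k,k+1]}\tilde\lambda$.

**Lemma 6** *Let $\sigma,N\ge1$ be integers with $\tilde S(N)<\infty$. There is an operator $\mathcal R:L^2(\nu\otimes dy)\to L^2(W)$ with $\|\mathcal R\|_{HS}^2\lesssim1+\tilde S(N)$ such that*

$$\operatorname{dist}(\mathcal RF,u)\lesssim N^{-\sigma}\|u\|_{H^\sigma(W)}$$

*whenever $F(p,\cdot)-\Delta_{h(p)}u$ is constant on $(0,1-h(p))$ for each $p$. The constants depend only on $\sigma,\varepsilon,\nu(\Omega)$ and $\nu(\Omega_0)$.*

The operator uses one shift to reduce $u$ to a periodic function, and uses the other shifts to find the Fourier coefficients of that function. A single shift may have probability zero, so the result is averaged over the choice of the first shift.

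### 5.2 With an Unknown Causal Function

Let $X\in\{1,\dots,K\}$ with $K\ge3$, and let $\mu$ be uniform on the values $\delta_j=f(j)$. Suppose we know only that $\delta$ lies in

$$\Theta=\{\theta\in\mathbb R^K:\ \max_j\theta_j=0,\ \ \varepsilon\le|\theta_i-\theta_j|\le1-\varepsilon\ \text{ for } i\ne j\}.$$

Some condition on the noise is needed to learn $\delta$, since Gaussian noise leaves the scale of $f$ undetermined (Zhang et al., 2016). We use the following one, for a log-density $\eta_0\in H^r(0,2)$.

**A.** *No nontrivial finite linear combination of distinct translates of $\eta_0'$ vanishes on an interval where they are all defined.*

Condition A holds if $\eta_0$ is analytic on $\mathbb R$ and one of its derivatives is integrable and not identically zero. Indeed, a relation would extend to the whole line and force the Fourier transform of that derivative to vanish. This covers logistic noise, Student noise, and every finite Gaussian mixture that is not itself Gaussian.

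**Theorem 7** *There are estimators $\hat\delta$ and $\hat b$, depending only on $K,\varepsilon,s,r,M$, with the following property. Let the entries of $\delta\in\Theta$ lie in no arithmetic progression, and let $\eta_0$ satisfy A. Then there is $\kappa>0$ such that*

$$\mathbb E|\hat\delta-\delta|^2\lesssim1/n,\qquad\mathbb E\operatorname{dist}(\hat b,b)\lesssim\sqrt{R_n},$$

*uniformly over the models in $\mathcal M$ with $\|\eta-\eta_0\|_{H^r(0,2)}\le\kappa$. The constants may depend on $\delta$ and $\eta_0$.*

We prove the lower bound in Theorem 2 for this unsquared loss too. So a single estimator attains the optimal rate for each $\delta$, without being told its arithmetic properties.

## 6 Conclusion and Discussions

The support of $f(X)$ determines how narrow a window still identifies the selection function. The characteristic function of $f(X)$ determines how fast that function can be learned. A dose–response experiment can therefore reveal its own selection bias, but how well it does so depends on the spacing of the effects.

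Some cases remain open. We have not treated the critical window $L=L^*$. We remove knowledge of $f$ only for finitely many values in a window wider than their range. Our estimators use the smoothness parameters, and we have not studied them numerically.

---

# Supplementary Material

## S1. Proof of Theorem 1

For finite $\mathcal T$, put $L_k=L-m_0-\dots-m_{k-1}$ and $A_k'=A_k\cap(0,L_k)$. Write $[F]_I=\min_c\|F-c\|_{L^2(I)}$ and

$$\mathcal E(u)=\sum_{h\in A_0'}[\Delta_hu]_{(0,L-h)}.$$

**Lemma 8** *Let $\mathcal T$ be finite and $L>L^*$. There are arbitrarily small positive $a\in\Gamma$ such that $[\Delta_au]_{(0,L-a)}\le C_a\mathcal E(u)$ for all $u\in L^2(W)$.*

*Proof.* We have $\sum_k m_k\le L^*$, so $m_k\to0$. Moreover,

$$L_{k+1}-m_k\ge L-L^*>0,\qquad L_{k+1}-(h-m_k)=L_k-h .$$

Hence the sets $A_k'$ obey the same recursion as the $A_k$, and each generates $\Gamma$. There is also $\varepsilon_0>0$ with $L_k-h\ge\varepsilon_0$ for all $k$ and all $h\in A_k'$. The identity $\Delta_{h-m}u(y)=\Delta_hu(y)-\Delta_mu(y+h-m)$ gives, by induction,

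$$[\Delta_hu]_{(0,L_k-h)}\le2^k\mathcal E(u)\qquad(h\in A_k'). \tag{5}$$

Fix $k$ with $a=m_k<\varepsilon_0$. Call a function *small* on an interval if its $L^2$ norm there is at most a constant times $\mathcal E(u)$. Subtracting a linear function from $u$ changes neither side of the claim. By (5), we may thus assume that $\Delta_au$ is small on $(0,L_k-a)$. Let $v$ be the $a$-periodic function equal to $u$ on $(0,a)$. By telescoping, $w=u-v$ is small on $(0,L_k)$.

Let $h\in A_k'$. Since $L_k-h>a$, (5) shows that $\Delta_hv$ is a constant plus a small function on a full period. It has mean zero, so it is small there. The shifts $h$ with this property form a group, which therefore contains $\Gamma$. It follows that $\mathcal E(w)\lesssim\mathcal E(u)$.

Suppose that $w$ is small on $(0,L_{i+1})$. Then $\Delta_{m_i}w$ is small on the nonempty interval $(0,L_{i+1}-m_i)$. By (5), it is a constant plus a small function on $(0,L_{i+1})$, so it is small on that whole interval. Hence $w$ is small on $(m_i,L_i)$, and so on $(0,L_i)$. Descending from $i=k-1$ to $0$ shows that $w$ is small on $W$. Finally, $\Delta_au=\Delta_aw$. ∎

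*Part (a).* By continuity, the two log-densities agree everywhere on $\mathcal T\times W$. Let $u=b_1-b_2$. There are arbitrarily small $h>0$ for which $\Delta_hu$ is constant. This follows from (2) if $\mathcal T$ is infinite, and from (2) and Lemma 8 otherwise. The continuous function $u'$ thus has arbitrarily small periods, so it is constant.

*Part (b).* Let $k$ be the first index with $L_k<2m_k$. Then $L_{i+1}\ge m_i$ for $i<k$, and $L_k>0$. Take a nonzero smooth $u$ with compact support in

$$\big(\max(0,L_k-m_k),\ \min(m_k,L_k)\big).$$

For small $\epsilon>0$, every $h\in A_k$ is a period of $u$ on $(0,L_k+\epsilon)$, because $u$ vanishes at both $y$ and $y+h$ whenever both lie in that interval.

Suppose that $u$ has the periods $A_{i+1}$ on $(0,L_{i+1}+\epsilon)$. This interval is longer than $m_i$, so $u$ extends smoothly with period $m_i$ to $(0,L_i+\epsilon)$. The extension has every period $h\in A_i$, since $u(y+h)=u(y+h-m_i)=u(y)$. We end with a smooth function on $W$ that has every gap as a period. It is nonzero and vanishes near $0$, so it is not affine.

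Define $v(y-t)=u(y)$ for $y\in W$ and $t\in\mathcal T$, and $v=0$ elsewhere. This is consistent, because a difference of two points of $\mathcal T$ is a sum of consecutive gaps. After normalization, $\beta e^{\kappa u}$ and $p_Ee^{-\kappa v}$ give the same observed distribution as $\beta$ and $p_E$. For small $\kappa>0$ the new model lies in $\mathcal M$. ∎

## S2. Properties of $\lambda$

Draw a cluster with probability $\mu(C)$, and let $D$ be the difference of two independent draws from it. Then $2\lambda(\omega)=\mathbb E|e^{i\omega D}-1|^2$. Hence $\sqrt\lambda$ is even, subadditive and Lipschitz.

The variable $D$ is not confined to a lattice. This is clear for infinite $\mathcal T$, and follows from Lemma 8 otherwise. So $\lambda>0$ away from $0$, and $\lambda(\omega)\asymp\omega^2$ on every bounded interval.

Let $I$ be a closed interval of fixed length that does not contain $0$, and let $\omega_I$ minimize $\lambda$ on $I$. For $\omega\in I$,

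$$|\omega-\omega_I|\lesssim\sqrt{\lambda(\omega-\omega_I)}\le2\sqrt{\lambda(\omega)} .$$

Therefore $\sqrt{\lambda(\omega)}\asymp\sqrt{\lambda(\omega_I)}+|\omega-\omega_I|$, and integration gives $\int_I\lambda^{-3/2}\asymp1/\lambda(\omega_I)$. With $\lambda_k=\min_{[k,k+1]}\lambda$, we obtain

$$G(N)\asymp S(N):=\sum_{1\le k<N}1/\lambda_k .$$

From here on, let $\sigma=\max(s,r)$ except in the proof of Lemma 6. The infimum in (3) is comparable to

$$\rho_n=\min_{N\ge1}\{N^{-2\sigma}+S(N)/n\}.$$

Suppose in addition that $|e^{i\omega a}-1|^2\lesssim\lambda(\omega)$ for some $a>0$. For $|\omega-2\pi q/a|\le\pi/a$ we then have $|\omega-2\pi q/a|\lesssim\sqrt{\lambda(\omega)}$, and hence $\lambda(2\pi q/a)\lesssim\lambda(\omega)$. Consequently

$$\int_{\pi/a}^{(2Q+1)\pi/a}\lambda^{-3/2}\asymp\sum_{q=1}^Q\frac1{\lambda(2\pi q/a)} . \tag{6}$$

Finally, let $g<1$ be the largest short gap, or $0$ if there is none. For any $L'\in(g,1)$,

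$$\lambda(\omega)\lesssim\iint_{0<t'-t<L'}|e^{i\omega(t'-t)}-1|^2\,\mu(dt)\,\mu(dt'). \tag{7}$$

To see this, cut each cluster by a grid of mesh $(L'-g)/3$ and keep the pieces of positive mass. The union of two consecutive pieces has diameter less than $L'$. Any two pieces of a cluster are joined by a chain of consecutive pieces. Drawing an independent point from each piece of the chain and applying the triangle inequality gives (7).

## S3. Proof of Lemma 5

Write $m=\mu\otimes dy$ and $g=e^\ell$. It suffices to estimate $\int\phi\ell\,dm$ with mean squared error $O(\|\phi\|^2/n)$ for each $\phi\in L^2(m)$. We can then apply this to $\phi=\mathcal Q^*\psi_k$, for an orthonormal basis $(\psi_k)$, and sum over $k$.

By treating positive and negative parts separately, we may assume $\phi\ge0$. If $\int\phi\,dm\le\|\phi\|/\sqrt n$, the estimator $0$ works. Otherwise choose $w\in[\|\phi\|/\sqrt n,\ 2\|\phi\|/\sqrt n]$ such that $\int\phi\,dm$ is an integer multiple of $w$.

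We form cells along a space-filling curve, a device from geometric optimization (Steele, 1997). Hilbert's curve $H$ maps $[0,1]$ onto a square containing $\mathcal T\times W$, with $|H(x)-H(x')|^2\lesssim|x-x'|$. The map $z\mapsto\min H^{-1}(z)$ is Borel and injective. It therefore carries $\phi\,dm$, which has no atoms, to a measure without atoms. Cutting $[0,1]$ at quantiles of that measure partitions $\mathcal T\times W$ into cells $B$ with

$$\int_B\phi\,dm=w,\qquad\sum_B\operatorname{diam}(B)^2\lesssim1 .$$

Let $\hat g_B=(nw)^{-1}\sum_i(\phi1_B)(T_i,Y_i)$. Its mean is $g_B=w^{-1}\int_B\phi g\,dm$, and its variance is $O\big(\int_B\phi^2dm/(nw^2)\big)$. With $c=e^{-C_0}/2$, the estimator is

$$w\sum_B\log\max(\hat g_B,c).$$

*Bias.* When $\log g$ is expanded about $g_B$, the linear term integrates to zero. Hence

$$\Big|\int_B\phi\ell\,dm-w\log g_B\Big|\lesssim w\operatorname{diam}(B)^2 .$$

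Since $g_B\ge2c$, we also have, for all $x\ge0$,

$$\big|\log\max(x,c)-\log g_B-(x-g_B)/g_B\big|\lesssim(x-g_B)^2 .$$

Taking $x=\hat g_B$ and summing over cells bounds the bias by $O\big(w+\|\phi\|^2/(nw)\big)=O(\|\phi\|/\sqrt n)$.

*Variance.* Replacing one observation $z$ by $z'$ changes the estimator by at most $(\phi(z)+\phi(z'))/(cn)$, where $\phi=0$ outside the window. The Efron–Stein inequality gives variance $O(\|\phi\|^2/n)$. ∎

## S4. Proof of Lemma 6

Fix a smooth probability density $\varrho$ supported in $(0,\varepsilon)$, and let $\chi_h=1_{(0,h)}*\varrho$. Then $0\le\chi_h\le1$, its support lies in $(0,h+\varepsilon)$, and

$$\sum_{k\in\mathbb Z}\chi_a(y+ka)=1,\qquad\chi_a(y-h)-\chi_a(y)=\chi_h(y-a)-\chi_h(y). \tag{8}$$

The operator first subtracts from each $F(p,\cdot)$ its mean on $(0,1-h(p))$. This is an orthogonal projection, and afterwards the unknown constants are at most $2\|u\|_\infty$ in size.

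Fix $p_0\in\Omega_0$, and put $a=h(p_0)$ and $F_0=F(p_0,\cdot)$. Adding a linear function to $u$ gives $u^*$ with $\Delta_au^*=F_0$ and $\|u^*\|_{H^\sigma}\lesssim\|u\|_{H^\sigma}$.

*The periodic part.* Let $\omega_q=2\pi q/a$ and $e_q(y)=e^{i\omega_qy}$. Define

$$Pu^*=\sum_k(\chi_au^*)(\cdot+ka)=\sum_qu_qe_q,\qquad u_q=\frac1a\int\chi_au^*\bar e_q .$$

Since $\chi_a$ is smooth, $\sum_q|\omega_q|^{2\sigma}|u_q|^2\lesssim\|u\|^2_{H^\sigma}$. By (8),

$$(u^*-Pu^*)(y)=\sum_k\chi_a(y+ka)\,[u^*(y)-u^*(y+ka)] .$$

Each bracket telescopes into at most $1/\varepsilon$ translates of $\pm F_0$. Hence $u^*-Pu^*=VF_0$ on $W$, for a bounded operator $V$.

*Its coefficients.* For $q\ne0$ and $h=h(p)$, put

$$z_q(p)=\frac1a\Big[\int\chi_aF(p,\cdot)\,\bar e_q-e_q(h)\int\chi_hF_0\,\bar e_q\Big].$$

By (4), these integrals use only the intervals on which the differences are given. The constant in $F(p,\cdot)$ drops out, because $\int\chi_a\bar e_q=0$. Write $I=\int\chi_a(y-h)u^*(y)\bar e_q(y)\,dy$. A change of variables and (8) give

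$$\int\chi_a\,\Delta_hu^*\,\bar e_q=e_q(h)I-au_q,\qquad\int\chi_h\,\Delta_au^*\,\bar e_q=I-au_q .$$

Thus $z_q(p)=(e_q(h)-1)u_q$, and so

$$u_q=U_q(F,F_0):=\frac1{\tilde\lambda(\omega_q)}\int\overline{(e_q(h)-1)}\,z_q\,d\nu .$$

For arbitrary square-integrable inputs, $|z_q(p)|\lesssim\|F(p,\cdot)\|+\|F_0\|$. By Cauchy–Schwarz, the functional $U_q$ has squared norm $O(1/\tilde\lambda(\omega_q))$.

*Reconstruction.* Let $\Pi_N$ be the orthogonal projection onto piecewise polynomials of degree less than $\sigma$ on $N$ equal subintervals of $W$. Set

$$\mathcal R_{p_0}(F,F_0)=\Pi_N\Big[VF_0+\sum_{0<|\omega_q|<N}U_q(F,F_0)\,e_q\Big].$$

On the true inputs, the bracket equals $u^*-u_0-\sum_{|\omega_q|\ge N}u_qe_q$. The output is therefore within $O(N^{-\sigma}\|u\|_{H^\sigma})$ of $u$ plus an affine function.

Since $a<1$, the positive $\omega_q$ exceed $1$, and each interval $[k,k+1]$ contains at most one of them. Also $\|\sum c_qe_q\|^2_{L^2(W)}\le2\sum|c_q|^2$. Hence

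$$\|\mathcal R_{p_0}\|_{HS}^2\lesssim N+\tilde S(N)\lesssim1+\tilde S(N),$$

where the last step uses $\tilde\lambda\le4\nu(\Omega)$.

*Averaging.* Let $\mathcal RF$ be the $\nu$-average of $\mathcal R_{p_0}(F,F(p_0,\cdot))$ over $p_0\in\Omega_0$. The error bound is preserved by convexity. Write $\mathcal R_{p_0}(F,F_0)=\mathcal B_{p_0}F+\mathcal A_{p_0}F_0$. The average of the $\mathcal B_{p_0}$ satisfies the required norm bound by the triangle inequality. The remaining part has squared Hilbert–Schmidt norm $\nu(\Omega_0)^{-2}\int_{\Omega_0}\|\mathcal A_{p_0}\|^2_{HS}\,d\nu$, as one sees by integrating the square of its kernel. ∎

## S5. Proof of Theorem 2

**Upper bound.** Choose $L'\in(1/2,1)$ larger than all short gaps. Take $\Omega=\{(t,t')\in\mathcal T^2:0<t'-t<L'\}$, $\nu=\mu\otimes\mu$ and $h=t'-t$. Let $F$ be the left side of (2), which is a bounded linear function of $\ell$.

If $\mathcal T$ is infinite, it contains two points less than $(1-L')/2$ apart. The pairs near these two points form a set $\Omega_0$ satisfying (4) for some $\varepsilon$.

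If $\mathcal T$ is finite, take $a<(1-L')/2$ from Lemma 8. That lemma says that the map from the centered differences $\Delta_hu$, $h\in A_0'$, to the centered $\Delta_au$ is well defined and bounded. It extends to a bounded operator on the whole Hilbert space. The centered $\Delta_ab$ is therefore a bounded linear function of $\ell$. Adjoin it to $F$ at a new point of mass one, and let this point be $\Omega_0$.

In both cases $\tilde S(N)\lesssim S(N)$ by (7). We now define an operator $\mathcal Q$.

If $r\le s$, put $\mathcal Q\ell=\mathcal RF$, with $\mathcal R$ from Lemma 6.

If $r>s$, let $\bar\ell(y)=\int\ell(t,y)\,\mu(dt)$. By (1), $u=\bar\ell-b$ is bounded in $H^r(W)$, and its differences are $\Delta_h\bar\ell-F$ up to constants. Put

$$\mathcal Q\ell=\Pi\big[\bar\ell-\mathcal R(\Delta_h\bar\ell-F)\big],$$

where $\Pi$ projects onto piecewise polynomials of degree less than $s$ on $\lceil n^{1/(2s+1)}\rceil$ equal intervals. This projection preserves affine functions.

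In either case,

$$\operatorname{dist}(\mathcal Q\ell,b)\lesssim n^{-s/(2s+1)}+N^{-\sigma},\qquad\|\mathcal Q\|_{HS}^2\lesssim n^{1/(2s+1)}+S(N). \tag{9}$$

Since $s,r\ge2$, the function $\ell$ is bounded and Lipschitz uniformly over $\mathcal M$. Lemma 5 gives $R_n\lesssim n^{-2s/(2s+1)}+\rho_n$.

**Lower bound.** We use Assouad's method (Tsybakov, 2009) and the following case of Ingham's (1936) inequality. If real frequencies $\omega_k$ are at least $4\pi$ apart, then $\int_I|\sum c_ke^{i\omega_ky}|^2dy\asymp\sum|c_k|^2$ on every unit interval $I$, with absolute constants.

Choose $\omega_k\in[k,k+1]$ with $\lambda(\omega_k)=\lambda_k$. The inner products of $\cos\omega_ky$ with $1$ and $y$ on $W$ are $O(1/k)$. So we can fix an integer $J$ large enough that, for sums over indices $k\ge J$ in one residue class modulo $J$,

$$\operatorname{dist}\Big(\sum_k c_k\cos\omega_ky,\ 0\Big)^2\asymp\sum_k c_k^2 . \tag{10}$$

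Let $N$ be the least integer with $S(N+1)/n\ge N^{-2\sigma}$. Then $N\to\infty$ with $n$, and minimality gives $\rho_n\lesssim N^{-2\sigma}$. For large $n$, some residue class meets $[J,N]$ in a set $\mathcal K$ with $S_{\mathcal K}:=\sum_{k\in\mathcal K}1/\lambda_k\ge S(N+1)/(2J)$. For a small constant $\kappa>0$, put $c_k^2=\kappa N^{-2\sigma}/(\lambda_kS_{\mathcal K})$ for $k\in\mathcal K$. Then

$$\sum c_k^2=\kappa N^{-2\sigma},\qquad\sum k^{2\sigma}c_k^2\le\kappa,\qquad n\lambda_kc_k^2\le2J\kappa . \tag{11}$$

By averaging, there are points $t_{C,k}\in C$ with

$$\sum_C\int_C|e^{i\omega_k(t-t_{C,k})}-1|^2\mu(dt)\le2\lambda_k .$$

For signs $\zeta\in\{\pm1\}^{\mathcal K}$, define

$$u_\zeta(y)=\sum_k\zeta_kc_k\cos\omega_ky,\qquad v_\zeta(e)=\sum_k\zeta_kc_k\cos\omega_k(e+t_{C,k})\quad(e\in W-C),$$

with $v_\zeta=0$ elsewhere. Start from a truncated interior model. Multiply $\beta$ by $e^{u_\zeta}$ and $p_E$ by $e^{-v_\zeta}$, and normalize. If there is one cluster, we use the formula for $v_\zeta$ on the whole line, and the starting model need not be truncated. By Ingham's inequality and (11), the perturbations and the logarithms of the normalizing constants are $O(\sqrt\kappa)$, in both the Sobolev and the supremum norms. For small $\kappa$, all these models lie in $\mathcal M$.

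Flipping $\zeta_k$ multiplies the observed density by a constant times $e^w$, where

$$|w|\le2c_k\,|e^{i\omega_k(t-t_{C,k})}-1|\le1 .$$

The Kullback–Leibler divergence is $\log\mathbb Ee^w-\mathbb Ew\le\mathbb Ew^2\lesssim c_k^2\lambda_k$. By (11) and Pinsker's inequality, the two $n$-sample distributions are within total variation $1/2$ when $\kappa$ is small.

Given any estimator $\hat b$, let $\hat\zeta$ index the model nearest to it in $\operatorname{dist}$, and put $Z=\sum c_k^2\,1\{\hat\zeta_k\ne\zeta_k\}$. For uniformly random $\zeta$, each sign is wrong with probability at least $1/4$. By (10) and $Z\le\sum c_k^2$,

$$\mathbb E\operatorname{dist}(\hat b,b_\zeta)\gtrsim\mathbb E\sqrt Z\ge\frac{\mathbb EZ}{(\sum c_k^2)^{1/2}}\gtrsim\sqrt{\rho_n}.$$

For the first term of (3), repeat the argument with $v_\zeta=0$ and $\omega_k=k$, replacing $\lambda_k$ by $1$ and $\sigma$ by $s$. This leaves the unselected population fixed. Jensen's inequality converts both bounds to squared loss. ∎

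## S6. Proofs of Corollaries 3 and 4

*Corollary 3.* The differences within clusters generate $\Gamma$, so $\lambda(\omega)\asymp\sum_j|e^{i\omega\gamma_j}-1|^2$. By (6) with $a=\gamma_0$, we need the order of

$$\Sigma(Q)=\sum_{q=1}^Q\|q\xi\|_{\mathbb Z}^{-2}=2\int_0^\infty N_Q(x)\,x^{-3}dx,\qquad N_Q(x)=\#\{1\le q\le Q:\|q\xi\|_{\mathbb Z}\le x\}.$$

Put $k=d-1$. Cut the torus into $j^k$ equal cubes. One of them contains at least $Q/j^k$ of the points $0,\xi,\dots,Q\xi$. Taking differences gives $N_Q(1/j)\ge Q/j^k-1$. Hence $N_Q(x)\gtrsim Qx^k$ for $CQ^{-1/k}\le x\le1$. It follows that $\Sigma(Q)$ is at least of order $Q^2$, $Q\log Q$ and $Q$ for $k=1$, $k=2$ and $k\ge3$ respectively.

If $\xi$ is badly approximable, these points are $cQ^{-1/k}$-separated. Then $N_Q(x)=0$ for $x<cQ^{-1/k}$, and $N_Q(x)\lesssim Q\min(x,1)^k$ for all $x$. This gives matching upper bounds.

For almost every $\xi$, the Borel–Cantelli lemma gives $\|q\xi\|_{\mathbb Z}\gtrsim(q\log^22q)^{-1/k}$. The upper bounds then hold with $Q\log^2Q$ in place of $Q$.

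It remains to remove the logarithm for $k\ge3$. By dropping coordinates, assume $k=3$, and let $\xi$ be uniform on the torus. Put $\psi=\|\cdot\|_{\mathbb Z}^{-2}$, which is integrable, and $\psi_j=\min(\psi,j^4)$. Since $\int(\psi-\psi_j)\lesssim j^{-2}$, Markov's inequality and Borel–Cantelli show that almost surely $\sum_{q\le2^j}(\psi-\psi_j)(q\xi)\le2^j$ for all large $j$.

For $q'\le q$ with greatest common divisor $g$, Parseval's identity gives

$$\big|\operatorname{Cov}(\psi_j(q\xi),\psi_j(q'\xi))\big|\le\sum_{v\in\mathbb Z^3\setminus0}\big|\hat\psi_j(q'v/g)\,\hat\psi_j(qv/g)\big|\le\frac gq\|\psi_j\|_2\|\nabla\psi_j\|_2\lesssim j^{10}\,\frac gq .$$

The sum of $g/q$ over $q'\le q$ is at most the number of divisors of $q$. So $\sum_{q\le2^j}\psi_j(q\xi)$ has mean $O(2^j)$ and variance $O(j^{11}2^j)$. Chebyshev's inequality and Borel–Cantelli give $\Sigma(Q)=O(Q)$ almost surely. Substituting these orders into (3) proves the corollary. ∎

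*Corollary 4.* In (a), the Riemann–Lebesgue lemma gives $\liminf_{\omega\to\infty}\lambda(\omega)>0$, so $G(Q)=O(Q)$.

In (b) there is one cluster, and the atoms at $1$ and $1/2$ allow us to use (6) with $a=1/2$. Let $q$ be $2^m$ times an odd number. Then $e^{4\pi iqT}$ equals $1$ when $X\le m+1$ and $-1$ when $X=m+2$. Its variance $\lambda(4\pi q)$ thus has order $2^{-\gamma m}$. The sum in (6) has order $Q\sum_{2^m\le Q}2^{(\gamma-1)m}$, which is $Q$, $Q\log Q$ or $Q^\gamma$ in the three cases. ∎

## S7. Proof of Theorem 7

Write $\ell_j(y)=\alpha_j+b(y)+\eta(y-\delta_j)$. Lemma 5 applies with the label $j$ in place of $t$, so it can be used without knowing $\delta$. Split the sample into two halves.

*Estimating $\delta$.* We use a form of Thomsen's hexagon condition for additive representations. For distinct $i,j,k$, for $\theta\in\Theta$ and for $z\in(0,\varepsilon)$, define

$$\Phi_{ijk}(\ell,\theta)(z)=\sum_{\rm cyc}[\ell_i(z-\theta_j)-\ell_j(z-\theta_i)]=\sum_{\rm cyc}[\eta(z-\delta_i-\theta_j)-\eta(z-\delta_j-\theta_i)],$$

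where the sums run over the pairs $(i,j),(j,k),(k,i)$. The terms in $\alpha$ and $b$ cancel, and $\Phi=0$ at $\theta=\delta$.

Let $\Lambda_j(y)=\int_0^y\ell_j$ and

$$D(\Lambda,\theta)=\sum_{i<j<k}[\Phi_{ijk}(\Lambda,\theta)]_{(0,\varepsilon)} .$$

Since $\Phi(\Lambda,\theta)$ is a primitive of $\Phi(\ell,\theta)$, this quantity is a norm of $\Phi(\ell,\theta)$, dominated by the $L^2$ norm.

First let $\eta=\eta_0$. If $\Phi_{ijk}(\ell,\theta)=0$, Condition A forces $\delta_i+\theta_j$ to equal one of $\delta_j+\theta_i$, $\delta_k+\theta_j$ and $\delta_i+\theta_k$. The last two are impossible, so $\theta_i-\delta_i=\theta_j-\delta_j$. Thus $D=0$ implies that $\theta-\delta$ is constant, and the normalization in $\Theta$ gives $\theta=\delta$.

The derivative of $\Phi_{ijk}$ at $\theta=\delta$ in a direction $v$ is

$$\sum_{\rm cyc}(v_i-v_j)\,\eta_0'(z-\delta_i-\delta_j).$$

The three shifts are distinct. By A, these derivatives all vanish only if $v$ is constant. Near $\delta$, one fixed coordinate is zero throughout $\Theta$, so a constant direction must be zero. Compactness now gives

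$$D(\Lambda,\theta)\ge c\,|\theta-\delta|\qquad(\theta\in\Theta). \tag{12}$$

Replacing $\eta_0$ by $\eta$ changes $\Phi$ by $O(\|\eta'-\eta_0'\|_{L^2(0,2)}\,|\theta-\delta|)$ in $L^2$. So (12) persists, with $c/2$, when $\kappa$ is small.

Integration is a Hilbert–Schmidt operator. By Lemma 5, the first half of the sample gives $\hat\Lambda$ with $\mathbb E\|\hat\Lambda-\Lambda\|^2\lesssim1/n$. Let $\hat\delta$ minimize $D(\hat\Lambda,\cdot)$ over $\Theta$. We have $\sup_\theta|D(\hat\Lambda,\theta)-D(\Lambda,\theta)|\lesssim\|\hat\Lambda-\Lambda\|$. By (12), $B=\sqrt n\,|\hat\delta-\delta|$ satisfies $\mathbb EB^2\lesssim1$.

*Estimating $b$.* Condition on $\theta=\hat\delta$. Define $\lambda^\theta$, $S^\theta$ and $\rho_n^\theta$ from the uniform distribution on the entries of $\theta$, allowing $S^\theta=\infty$. Build $\mathcal Q^\theta$ as in S5, with the $N$ that attains $\rho_n^\theta$. This time let $\Omega$ consist of the $K-1$ consecutive pairs, with counting measure, and let $\Omega_0$ be a closest pair. Because $K\ge3$, condition (4) holds with the $\varepsilon$ of $\Theta$. Also $\lambda^\theta\lesssim\tilde\lambda$, with a constant depending only on $K$.

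Hence (9) holds uniformly in $\theta$ for the input $\ell_j^\theta(y)=\alpha_j+b(y)+\eta(y-\theta_j)$. Moreover,

$$\|\mathcal Q^\theta(\ell-\ell^\theta)\|\lesssim\|\mathcal Q^\theta\|_{HS}\,B/\sqrt n .$$

Let $\hat b$ estimate $\mathcal Q^\theta\ell$ from the second half of the sample by Lemma 5. Then

$$\mathbb E[\operatorname{dist}(\hat b,b)^2\mid\theta]\lesssim(1+B^2)\big(n^{-2s/(2s+1)}+\rho_n^\theta\big). \tag{13}$$

It remains to compare $\rho_n^\theta$ with $\rho_n$. Let $N$ attain $\rho_n$. For $k<N$,

$$\lambda_k\ge\frac1{n\rho_n},\qquad\sqrt{\lambda_k^\theta}\ge\sqrt{\lambda_k}-\frac{(k+1)B}{\sqrt n}.$$

So $\lambda_k^\theta\ge\lambda_k/4$ if also $k+1\le N_1:=1/(2B\sqrt{\rho_n})$. If $N_1<1$, then $\rho_n^\theta\le1<4B^2\rho_n$. Otherwise, evaluating at $\min(N,\lfloor N_1\rfloor)$ gives $\rho_n^\theta\le(5+16B^2)\rho_n$.

By (13) and Theorem 2, $\mathbb E[\operatorname{dist}(\hat b,b)\mid\theta]\lesssim(1+B^2)\sqrt{R_n}$. Taking expectations completes the proof. ∎
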